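# Online Pricing with Polluted Offline Data of Unknown Pollution Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online pricing when the offline data come from a shifted demand model and nothing is known about the size of the shift. Wang, Zheng and Shen found the best weighted-average policy for one product with known price sensitivity, given a bound on the pollution. We remove this bound, optimize over all policies, and allow several products and contexts. We answer two questions. First, how much extra regret is unavoidable, compared with a decision maker who is told the pollution level? Up to an additive constant, it is

$$2w_1\log\log N-\Big(\sum_{j:\,w_j<w_1}w_j\Big)\log\log\log N .$$

Here $N$ is the smaller of the offline sample size and the horizon, and $w_1\ge\dots\ge w_d$ are the eigenvalues of the revenue curvature relative to the Fisher information. Second, can this be achieved safely? We give an explicit policy that attains this value. Up to a constant, it also matches the best policy for clean data, and it is never worse than the worst-case regret of discarding the data. Its guarantees hold for every pollution format and for all noise with a finite third moment.

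## 1 INTRODUCTION

A seller who starts to learn demand usually has old sales records. If the market has not changed, these records save much of the cost of learning. If it has changed, they point to the wrong prices. How far to trust them depends on how polluted they are.

Wang et al. [2023] make this precise for one product with demand $a-bp+\epsilon$, where the slope $b$ and the noise variance $\sigma^2$ are known. They locate a critical pollution level, above which trusting the offline data is worse than discarding them. Their main result assumes that there are $g$ offline points, with known bounds $h$ on the total pollution and $\hat\sigma^2$ on the offline variance. It gives the best weight for the offline data among weighted-average policies, and the order of the resulting regret over $T$ periods.

The offline data cannot supply the bound $h$, because a common shift leaves no trace in them. In this work, the decision maker receives no bound. We compare her regret with the minimax regret of a decision maker who does know the pollution level. The smallest gap that she can guarantee at all levels simultaneously is the *price of adaptation*.

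Our main result, Theorem 1, determines this price up to an additive constant, uniformly in $g$ and $T$. Let $N=\min\{g,T\}$. In the model of Wang et al. [2023], the price is

$$\frac{\sigma^2}{2b}\log\log N+\mathcal O(1),$$

whereas every policy in their class pays at least $\frac{\sigma^2}{8b}\log N-\mathcal O(1)$.

The theorem also covers several products and contexts. There, errors that are equally hard to detect can have different revenue costs. Only the most expensive direction enters the leading term of the price, and each cheaper direction lowers the price by an unbounded amount. For example, for two independent products with noise variance $\sigma^2$ and slopes $b$ and $2b$, the price is

$$\frac{\sigma^2}{4b}\Big(2\log\log N-\frac12\log\log\log N\Big)+\mathcal O(1).$$

In Section 2, we describe the model and reduce pricing to sequential estimation.

In Section 3, we compute the benchmark for a known pollution level, and show that weights fixed in advance cannot adapt.

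In Section 4, we construct the adaptive policy and prove a matching lower bound for all policies.

Section 5 discusses limitations and open questions.

### 1.1 Related Literature

Bu et al. [2020] study pricing with clean offline data. Biased offline data are studied by Cheung and Lyu [2024] for multi-armed bandits, by Han et al. [2026] for linear contextual bandits, and by Zhang et al. [2025] for contextual pricing. The last paper also gives a policy for an unknown bias bound. It treats unknown price sensitivity, where regret is polynomial, and its rates are sharp only up to logarithmic factors. Such rates do not resolve our setting, where the entire regret is logarithmic.

In statistics, combining an unbiased estimator with a possibly biased one goes back to the preliminary tests of Bancroft [1944]; see also Bickel [1983], Chen et al. [2021], Armstrong et al. [2023], and Chakraborty and Maity [2026]. These works evaluate a single estimate. Our policy repeats a preliminary test in every period, with a threshold whose leading term is that of Hannan and Quinn [1979]. It is a data-driven version of the switching rule mentioned by Wang et al. [2023].

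When all the $w_j$ are equal and the noise is Gaussian, the regret of a plug-in policy is a multiple of a relative entropy, and the problem is close to universal coding. No and Weissman [2014] develop this link for filtering, and Wu et al. [2021] study prediction under logarithmic loss with shifted source data. Iterated-logarithm charges for an unknown scale are familiar in coding [Grünwald, 2007, Mayo et al., 2022] and in sequential testing [Farrell, 1964]. Our lower bound borrows the use of disjoint events across scales from the latter, and the redundancy–capacity argument from Merhav and Feder [1995]. With unequal $w_j$, regret is no longer a relative entropy. The inequality and the priors that we use to handle this case, and the negative term that results, are new as far as we know.

## 2 SETUP

We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector in $\mathbb R^d$. We will use three standard facts.

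1. The sum of $1/t$ over the integers in $[x,y]$, with $0<x\le y$, is at most $1+\log(y/x)$. For $\delta>0$, the sum of $1/(\delta t^{3/2})$ over the integers $t\ge\delta^{-2}$ is at most $3$.

2. Let $Z$ be $t^{-1/2}$ times a sum of $t$ i.i.d. vectors with mean zero, identity covariance, and third absolute moment $\beta$. Then $|\mathbb P(Z\in A)-\mathbb P(G\in A)|\le c_d\beta t^{-1/2}$ for every convex set $A$ [Bentkus, 2003]. In one dimension, $|\mathbb P(Z\le x)-\mathbb P(G\le x)|\le c\beta t^{-1/2}(1+|x|)^{-3}$ [Nagaev, 1965].

3. The *cosine prior* on $[x_0-\rho,x_0+\rho]$ has density $\rho^{-1}\cos^2[\pi(x-x_0)/(2\rho)]$. Its differential entropy is at least $\log\rho$. If a parameter has this prior and the data carry Fisher information at most $\mathcal I$ about it, every estimator has mean squared error at least $1/(\mathcal I+10/\rho^2)$. This is the van Trees inequality [Gill and Levit, 1995]. For a product prior, we apply it to one coordinate while conditioning on the others.

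### 2.1 Basic Setting

There are $k$ products and $T$ online periods. In period $t$, the decision maker sees a context $(\Phi_t,B_t)$, chooses prices $p_t\in\mathbb R^k$, and observes

$$D_t=\Phi_ta-B_tp_t+\epsilon_t .$$

The unknown parameter $a$ lies in a known compact convex set $\Omega\subset\mathbb R^d$. The contexts are i.i.d. with a known law, and $B_t$ is symmetric positive definite. The noises are i.i.d. and independent of the contexts, with mean zero and known covariance $\Sigma\succ0$. They are Gaussian unless we say otherwise.

The revenue is $p_t^\top D_t$. Under parameter $\alpha$, the best price is $p_t^*(\alpha)=\frac12B_t^{-1}\Phi_t\alpha$, which we assume is feasible for every $\alpha\in\Omega$. A policy may use the offline data, the online history, the current context, and a random seed. Its regret is

$$\sum_{t=1}^T\mathbb E\,[p_t-p_t^*(a)]^\top B_t\,[p_t-p_t^*(a)].$$

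Define the information and curvature matrices

$$J=\mathbb E\,\Phi_t^\top\Sigma^{-1}\Phi_t,\qquad H=\tfrac14\mathbb E\,\Phi_t^\top B_t^{-1}\Phi_t .$$

We assume that both are finite and positive definite. Let $w_1\ge\dots\ge w_d$ be the eigenvalues of $J^{-1}H$. The model of Wang et al. [2023] has $k=d=1$, $\Phi_t=1$, $B_t=b$, and $w_1=\sigma^2/(4b)$.

Replacing $(D_t,p_t)$ by $(\Sigma^{-1/2}D_t,\Sigma^{1/2}p_t)$ preserves revenue and makes $\Sigma=I$. A linear change of parameter then makes $J=I$ and $H$ diagonal. Finally, we measure revenue in units of $w_1$. Thus, except in the statement of Theorem 1,

$$\Sigma=I,\qquad J=I,\qquad H=\operatorname{diag}(w_1,\dots,w_d),\qquad w_1=1.$$

Put

$$\|z\|^2=\sum_jw_jz_j^2,\qquad S=\sum_jw_j,\qquad \gamma_j=1-w_j .$$

Fix $M\ge2$ that bounds the operator norm of $\Phi_t$, the moment $\mathbb E|\epsilon_t|^3$, the ratio $w_1/w_d$, and the diameter of $\Omega$. We also assume that $\Omega$ contains a ball of radius $1/M$, with center $a_0$. The letter $C$ denotes positive constants that depend only on $d$ and $M$ and may change from line to line. The same dependence applies to $\mathcal O(\cdot)$.

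### 2.2 Plug-in Policies

Whatever price is charged, the decision maker learns

$$X_t=D_t+B_tp_t=\Phi_ta+\epsilon_t.$$

We say that she *plays* $\alpha_t$ if she chooses $\alpha_t$ before seeing the current context and charges $p_t^*(\alpha_t)$.

**Lemma 1.** *Playing $\alpha_t$ has expected regret $\mathbb E\|\alpha_t-a\|^2$ in period $t$. Conversely, for every policy there are $\alpha_t\in\mathbb R^d$ such that, for all $a$, its expected regret in period $t$ is at least $\mathbb E\|\alpha_t-a\|^2$. Here $\alpha_t$ depends only on the offline data, the seed, and $(\Phi_s,B_s,X_s)_{s<t}$.*

*Proof.* The first claim follows from the definition of $H$. For the second, condition on the listed variables, so that $p_t$ is a function of the current context. The conditional regret is the squared distance from this function to $p_t^*(a)$ in the Hilbert norm $(\mathbb E\,p^\top B_tp)^{1/2}$. Let $p_t^*(\alpha_t)$ be its orthogonal projection onto $\{p_t^*(\alpha):\alpha\in\mathbb R^d\}$. The projection does not depend on $a$ and does not increase the distance. If the norm of $p_t$ is infinite, take $\alpha_t=0$. □

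Let $J_t=t^{-1}\sum_{s\le t}\Phi_s^\top\Phi_s$. If $J_t\succeq I/2$, let $\hat a_t$ be the online least-squares estimate $(tJ_t)^{-1}\sum_{s\le t}\Phi_s^\top X_s$, projected onto $\Omega$ in the norm $\|\cdot\|$. Otherwise, let $\hat a_t=a_0$. Define

$$Z_t=t^{-1/2}\sum_{s\le t}\Phi_s^\top\epsilon_s .$$

Then $\mathbb E\|Z_t\|^2=S$, and $\mathbb E|Z_t|^3\le C$ by the Marcinkiewicz–Zygmund inequality.

**Lemma 2.** *For Gaussian or non-Gaussian noise, and every event $A$,*

$$\mathbb E\big[\|\hat a_t-a\|^2;A\big]\le t^{-1}\,\mathbb E\big[\|Z_t\|^2;A\big]+Ct^{-3/2}.$$

*Proof.* By Hoeffding's inequality, $J_t\succeq I/2$ fails with probability at most $Ce^{-t/C}$, and the loss is always bounded. When $J_t\succeq I/2$, we have

$$\sqrt t\,\|\hat a_t-a\|\le\|J_t^{-1}Z_t\|\le\|Z_t\|+2\|J_t-I\|_{\rm op}|Z_t| .$$

Given the contexts, the second moment of $|Z_t|$ is $\operatorname{tr}J_t\le C$. Also, $\mathbb E\|J_t-I\|_{\rm op}^2\le C/t$. So the last term has second moment at most $C/t$. Square the inequality and apply Cauchy–Schwarz. □

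### 2.3 Offline Data Pollution

There are $g$ offline observations, with fixed contexts and prices:

$$\hat D_s=\hat\Phi_s(a+\Delta)-\hat B_s\hat p_s+\hat\epsilon_s .$$

The noises are i.i.d. $\mathcal N(0,guI)$ with $u\ge1/g$, and are independent of the online stage. Clean data correspond to $\Delta=0$ and $u=1/g$. We assume

$$(g/M)I\preceq\sum_s\hat\Phi_s^\top\hat\Phi_s\preceq MgI,$$

which is automatic in the one-product model.

The *pollution level* $(V,v)$, where $V\ge0$ and $v\ge1/g$, is the set of instances with $a\in\Omega$, $|\Delta|\le V$, and $u\le v$. In the notation of Wang et al. [2023], $V=h/(g\sigma)$ and $v=\hat\sigma^2/(g\sigma^2)$. Put

$$m^2=\min\{V^2+v,\,1\},\qquad N=\min\{g,T\}.$$

Let $y$ be the offline least-squares estimate, projected onto $\Omega$ in the norm $\|\cdot\|$. Before projection, its mean squared error is at most $V^2+dMv$. Since $\Omega$ is bounded and $m^2\ge1/g$, we have

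$$\mathbb E\|y-a\|^2\le Cm^2,\qquad T/N\le1+Tm^2. \tag{1}$$

Let $R_\pi(V,v)$ be the worst-case regret of policy $\pi$ at level $(V,v)$, and let $R^*(V,v)=\inf_\pi R_\pi(V,v)$. Wang et al. [2023] average over $a$ instead. The regret of their weighted policy does not depend on $a$, so it is the same under both criteria. The price of adaptation is

$$\mathcal P(g,T)=\inf_\pi\ \sup_{V\ge0,\ v\ge1/g}\ \big[R_\pi(V,v)-R^*(V,v)\big].$$

## 3 CASES WHEN DECISION MAKER KNOWS THE POLLUTION LEVEL

We first compute the benchmark by a routine argument.

**Proposition 1.** *For all $g,T,V,v$,*

$$R^*(V,v)=S\log(1+Tm^2)+\mathcal O(1).$$

*Proof.* In period $t+1$, play $y$ if $t<m^{-2}$, and play $\hat a_t$ otherwise. By (1), the first phase costs at most $C$. By Lemma 2, the second costs at most $S\log(1+Tm^2)+C$.

For the lower bound, give the coordinates of $a-a_0$ independent centered cosine priors with half-length $m/(M\sqrt d)$. Then $a\in\Omega$.

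If $V^2\ge v$, take $\Delta=a_0-a$ and $u=v$. This is allowed because $m/M\le V$, and the offline data then carry no information about $a$. If $V^2<v$, take $\Delta=0$ and $u=v$. The offline Fisher information about each coordinate is then at most $M/v\le2M/m^2$.

Each online period adds one unit of information about each coordinate. By Lemma 1 and Fact 3, the regret is at least

$$\sum_{t=0}^{T-1}\frac{S}{t+C/m^2}\ge S\log(1+Tm^2)-C. \qquad □$$

Taking $m=1$ shows that every policy that discards the offline data has worst-case regret at least $S\log T-C$.

In the one-product model, the policies considered by Wang et al. [2023] play $\omega_tY+(1-\omega_t)\bar X_t$ in period $t+1$. Here $Y$ and $\bar X_t$ are the offline and online sample estimates of $a$, the weights $\omega_t$ are fixed in advance, and prices are not truncated. Such policies depend heavily on knowing the pollution level.

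**Proposition 2.** *Every such policy $\pi$ satisfies*

$$\max_{V\in\{0,1\}}\big[R_\pi(V,1/g)-R^*(V,1/g)\big]\ge\tfrac12\log N-C .$$

*Proof.* For $t\ge1$, the regrets of period $t+1$ under $\Delta=0$ and $\Delta=1$ add up to at least

$$\omega_t^2+\frac{2(1-\omega_t)^2}{t}\ge\frac2{t+2}.$$

Thus the two overall regrets add up to at least $2\log T-C$. By Proposition 1, the two benchmarks add up to at most $\log(T/N)+\log T+C$. □

## 4 CASES WHEN DECISION MAKER DOES NOT KNOW THE POLLUTION LEVEL

Define

$$\ell=\log\max\{e^2,\log N\},\qquad F=2\ell-\sum_jw_j\log(1+\gamma_j\ell).$$

For large $N$, we have $\ell=\log\log N$. We will prove that $\mathcal P(g,T)=F+\mathcal O(1)$.

Our policy tests the offline estimate against the online data, using the statistic and thresholds

$$U_t=\frac1{\sqrt t}\sum_{s\le t}\Phi_s^\top(X_s-\Phi_sy),$$

$$\lambda^2=2\ell+\sum_j\log\frac{1+\ell}{1+\gamma_j\ell},\qquad \lambda_t^2=\min\Big\{\lambda^2,\ 4+\frac14\log t\Big\}.$$

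**Policy $\pi_1$.** Play $y$ in period 1. In period $t+1$, play $y$ on the event

$$A_t=\{t<N\ \text{and}\ \|U_t\|\le\lambda_t\},$$

and play $\hat a_t$ otherwise.

For one product, $U_t=\sqrt t(\bar X_t-y)$. In general, the test measures $U_t$ by its revenue cost, so it tolerates larger discrepancies in cheaper directions. This makes false alarms rarer, and the next lemma measures the gain. Note that $4\le2\ell\le\lambda^2\le(d+2)\ell$.

**Lemma 3.** *Let $\Psi(x)=\mathbb E[\|G\|^2;\|G\|>x]$ for $x\ge0$. Then $\Psi(x)\le Ce^{-x^2/4}$. If $x^2\ge\lambda^2-c$ with $c\ge0$, then $\Psi(x)\le Ce^{c/2}e^{-\ell}$. Moreover,*

$$-C\le\lambda^2-S\log\lambda^2\le F+C. \tag{2}$$

*Proof.* Fix $\eta\in[1/2,1)$, and tilt the law of $G$ by $e^{\eta\|G\|^2/2}$. The normalizing constant is $\prod_j(1-\eta w_j)^{-1/2}$, and the tilted law is again centered Gaussian.

Under the tilted law, polar coordinates show that $\|G\|^2$ is distributed as a $\chi^2_d$ variable times an independent positive factor. The logarithm of a $\chi_d^2$ variable has a bounded density. So the tilted density of $\|G\|^2$ at $q$ is at most $C/q$. Undoing the tilt and integrating over $q>x^2$ gives

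$$\Psi(x)\le Ce^{-\eta x^2/2}\prod_j(1-\eta w_j)^{-1/2}.$$

The choice $\eta=1/2$ proves the first claim. For the second, take $\eta=1-1/\ell$. Then $1-\eta w_j\ge(1+\gamma_j\ell)/(2\ell)$, so the product is at most $Ce^{\lambda^2/2-\ell}$. The claim follows because $\lambda^2/\ell\le d+2$.

The left inequality in (2) holds because $S\le d$. For the right one, use $\lambda^2\ge1+\ell$ to obtain

$$\lambda^2-S\log\lambda^2-F\le\sum_j\gamma_j\log\frac{1+\ell}{1+\gamma_j\ell}\le\sum_{j:\gamma_j>0}\gamma_j\log\frac1{\gamma_j}\le d. \qquad □$$

The upper bound needs no model of the pollution.

**Proposition 3.** *Let the offline data be arbitrary and independent of the online stage, and put $\delta=\|y-a\|$. The online noise need not be Gaussian. Conditionally on the offline data, the regret $R$ of $\pi_1$ satisfies all three bounds*

$$R\le S\log(T/N+T\delta^2)+F+C, \tag{3}$$

$$R\le S\log T+C, \tag{4}$$

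$$R\le S\log(T/N)+N\delta^2+C. \tag{5}$$

*Proof.* Put $\theta=a-y$ and $\mu_t=\delta\sqrt t$. We have $\delta\le M$ and $|\theta|^2\le M\delta^2$. Write $U_t=\sqrt t\,\theta+\tilde Z_t$, where

$$\tilde Z_t=\frac1{\sqrt t}\sum_{s\le t}\big[\Phi_s^\top\epsilon_s+(\Phi_s^\top\Phi_s-I)\theta\big].$$

The summands are i.i.d. and centered, with third absolute moment at most $C$. Their covariance $\Gamma$ satisfies $I\preceq\Gamma\preceq\kappa^2I$, where $\kappa^2=1+C\delta^2$. Also,

$$\mathbb E|\tilde Z_t|^3\le C,\qquad \mathbb E|\tilde Z_t-Z_t|^2\le C\delta^2 .$$

Let $R_t$ be the regret in period $t+1$. Then $R_0=\delta^2$. For $t\ge1$, Lemma 2 gives

$$R_t\le\delta^2\,\mathbb P(A_t)+t^{-1}\mathbb E\big[\|Z_t\|^2;A_t^c\big]+Ct^{-3/2}. \tag{6}$$

*Step 1: leaving the offline estimate costs little.* We claim that

$$\sum_{1\le t<N}(R_t-\delta^2)_+\le C. \tag{7}$$

By (6), it suffices to show that $\sum_{1\le t<N}(e_t)_+/t\le C$, where

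$$e_t=\mathbb E\big[\|Z_t\|^2-\mu_t^2;A_t^c\big].$$

If $\mu_t\ge1$, then $e_t\le\mathbb E\|Z_t\|^3/\mu_t\le C/\mu_t$. These periods contribute at most $C$, by Fact 1.

Now let $\mu_t<1$. Then $\delta<t^{-1/2}$, so replacing $Z_t$ by $\tilde Z_t$ changes $e_t$ by at most $Ct^{-1/2}$. On $A_t^c$, we have $\|\tilde Z_t\|>\lambda_t-\mu_t$. For any nonnegative variable $W$,

$$\mathbb E[W^2;W>x]=\int_0^\infty2z\,\mathbb P(W>\max\{x,z\})\,\mathrm dz .$$

By Fact 2 and Markov's inequality, the probabilities in this integral for $W=\|\tilde Z_t\|$ and for $W=\|\Gamma^{1/2}G\|$ differ by at most $C\min\{t^{-1/2},z^{-3}\}$. So the integrals differ by at most $Ct^{-1/6}$.

The ordered eigenvalues of $H^{1/2}\Gamma H^{1/2}$ are at most $\kappa^2w_j$. Hence $\|\Gamma^{1/2}G\|$ is stochastically smaller than $\kappa\|G\|$, and

$$e_t\le C\Psi(x_t)+Ct^{-1/6},\qquad x_t=\frac{\lambda_t-\mu_t}{\kappa}\ge\frac{\lambda_t}{C}.$$

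The series $\sum t^{-7/6}$ converges. To bound $\sum\Psi(x_t)/t$, we apply Lemma 3 in three cases.

- If $\lambda_t<\lambda$, then $\Psi(x_t)\le Ct^{-1/C}$, and the sum converges.
- If $\lambda_t=\lambda$ and $\mu_t\le1/\lambda$, then $\delta\le1/\lambda$. Thus $x_t^2\ge(\lambda^2-2)/(1+C/\lambda^2)\ge\lambda^2-C$, and $\Psi(x_t)\le Ce^{-\ell}$. The sum of $1/t$ is at most $1+\log N\le1+e^\ell$.
- If $\lambda_t=\lambda$ and $1/\lambda<\mu_t<1$, then $\Psi(x_t)\le Ce^{-\lambda^2/C}$. The sum of $1/t$ is at most $1+\log\lambda^2$.

Each case contributes at most $C$, which proves (7).

For any integer $1\le\tau\le N$, use (7) for $t<\tau$ and (6) for $t\ge\tau$. This gives

$$R\le\delta^2\Big[\tau+\sum_{t\ge\tau}\mathbb P(A_t)\Big]+S\log\frac T\tau+C. \tag{8}$$

Taking $\tau=N$ proves (5).

*Step 2: proof of (3).* First suppose that $x=N\delta^2\le\lambda^2$. By convexity and (2),

$$x-S\log(1+x)\le\max\{0,\ \lambda^2-S\log(1+\lambda^2)\}\le F+C .$$

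So (3) follows from (5).

Now suppose that $N\delta^2>\lambda^2$, and take $\tau=\lceil\lambda^2/(4\delta^2)\rceil\le N$. Let $\xi_t=\theta^\top H\tilde Z_t/\delta$. On $A_t$, Cauchy–Schwarz gives $\mu_t+\xi_t\le\|U_t\|\le\lambda$. The variable $\xi_t$ is a normalized i.i.d. sum, with variance $s^2\in[1/M,C]$ and summands of third absolute moment at most $C$. By Fact 2,

$$\mathbb P(A_t)\le\mathbb P(\mu_t\le\lambda-sG_1)+\frac{C}{\sqrt t\,(1+|\lambda-\mu_t|)^3}.$$

We have $\delta^2/\sqrt t\le2\delta(\mu_t-\mu_{t-1})$, and the grid $(\mu_t)$ has mesh at most $\delta$. The function $(1+|\lambda-\mu|)^{-3}$ has integral $1$ and total variation $2$ on $\mathbb R$. Thus the error terms contribute at most $C\delta(1+2\delta)\le C$ to (8).

For the Gaussian terms, counting integers gives

$$\delta^2\big[\tau+\#\{t\ge\tau:\mu_t\le\lambda-sG_1\}\big]\le\delta^2+\max\{\lambda^2/4,\ (\lambda-sG_1)^2\}.$$

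By Chebyshev's inequality, the expectation of this maximum is at most

$$\lambda^2+s^2+\frac{\lambda^2}4\,\mathbb P(sG_1>\lambda/2)\le\lambda^2+2s^2 .$$

So (8) yields $R\le\lambda^2+S\log(T\delta^2/\lambda^2)+C$. Together with (2), this proves (3).

*Step 3: proof of (4).* Let $\tau$ be the smallest integer in $[1,N]$ such that $\mu_t\ge2\lambda_t$ whenever $\tau\le t<N$. For these $t$,

$$\delta^2\,\mathbb P(A_t)\le\delta^2\,\mathbb P(\|\tilde Z_t\|\ge\mu_t/2)\le\frac{C}{t\mu_t},$$

and the sum is at most $C$, by Fact 1.

If $\tau>1$, then $\mu_{\tau-1}<2\lambda_{\tau-1}$, so $\delta^2\tau\le\delta^2+16+\log\tau$. This inequality also holds for $\tau=1$. Since $S\ge1$, (8) gives (4). □

Proposition 3 holds for each realization of the offline data, so it also covers a malicious polluter. Suppose that the polluter inspects clean data and then changes the demands by a total amount of at most $h$. Then $\mathbb E\delta^2\le C(1/g+h^2/g^2)$. Without knowing $h$, the policy has regret at most $S\log(1+T/g+Th^2/g^2)+F+C$.

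We now show that no policy improves on $F$, and that nearly this loss occurs at most pollution scales in a wide range. Put

$$n=\Big\lfloor\frac{\log N}{6\log8}\Big\rfloor,\qquad r_i=8^{-i}N^{-1/6},\qquad V_i=3\sqrt d\,r_i,\qquad i=1,\dots,n .$$

**Proposition 4.** *There is a constant $C$ such that the following holds when $N\ge C$. For every policy $\pi$ and every $x\ge0$, the inequality*

$$R_\pi(V_i,1/g)\ge R^*(V_i,1/g)+F-2x-C$$

*fails for fewer than $ne^{-x}$ indices $i$. In particular, it holds with $x=0$ for at least one $i$.*

*Proof.* Write $a=a_0+\theta$, and take $\Delta=-\theta$ and $u=1/g$. The law of the offline data does not depend on $\theta$, so we regard these data as part of the seed.

Take the $\alpha_t$ of Lemma 1. Subtract $a_0$ from each $\alpha_t$, and $\Phi_ta_0$ from each $X_t$. Then $X_t=\Phi_t\theta+\epsilon_t$, and the regret is at least $\sum_t\mathbb E\|\alpha_t-\theta\|^2$. Let $P_\theta$ be the joint law of the seed, the contexts, and the $X_t$.

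*Step 1: priors and disjoint events.* Put $\rho_j=(1+\gamma_j\ell)^{-1/2}$, so that $\rho_1=1$. Under the prior $\nu_i$, the coordinates of $\theta$ have independent cosine priors on

$$\theta_1\in[r_i,3r_i],\qquad \theta_j\in[-\rho_jr_i,\rho_jr_i]\quad(j\ge2).$$

Then $|\theta|\le V_i$, and $a\in\Omega$ for large $N$.

Let $\tilde\theta(t)=t^{-1}\sum_{s\le t}\Phi_s^\top X_s$. Each coordinate of $\tilde\theta(t)-\theta$ is centered and sub-Gaussian, with variance proxy $C/t$.

Set $t_i=\lceil K\ell/r_i^2\rceil$, where $K\ge2$ is a constant chosen below. Since $r_i\ge N^{-1/3}$, we have $t_1\le\dots\le t_n\le N$ for large $N$. Define

$$E_i=\{\tilde\theta_1(t_i)>r_i/2\}\cap\bigcap_{l<i}\{\tilde\theta_1(t_l)\le r_l/2\}.$$

These events are disjoint, and $E_i$ is determined by the first $t_i$ periods.

On the support of $\nu_i$, we have $\theta_1\ge r_i$, and $\theta_1\le3r_l/8$ for every $l<i$. So each condition in $E_i$ fails with probability at most $e^{-K\ell/C}$. Since $\log n\le\ell$, we can fix $K$, depending only on $d$ and $M$, so that this is at most $n^{-2}$. Thus

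$$P_\theta(E_i)\ge1-1/n\quad\text{on the support of }\nu_i .$$

*Step 2: a reference law.* Let $Q$ be the law under which the seed and the contexts are unchanged, but

$$X_t=\Phi_tH\alpha_t+\epsilon_t .$$

This law depends only on the policy. Since the $E_i$ are disjoint, fewer than $ne^{-x}$ indices have $Q(E_i)>e^x/n$. Fix any other index $i$, and write $r,\tau,\nu$ for $r_i,t_i,\nu_i$.

*Step 3: the first $\tau$ periods.* Since $w_j+\gamma_j=1$, convexity gives

$$(w_j\alpha_{t,j}-\theta_j)^2\le w_j(\alpha_{t,j}-\theta_j)^2+\gamma_j\theta_j^2 .$$

Let a superscript $\tau$ denote restriction to the seed and the first $\tau$ periods. The chain rule and $J=I$ give

$$2\,\mathrm{KL}(P_\theta^\tau\,\|\,Q^\tau)=\sum_{t\le\tau}\mathbb E_\theta|H\alpha_t-\theta|^2 .$$

Therefore

$$\sum_{t\le\tau}\mathbb E_\theta\|\alpha_t-\theta\|^2\ge2\,\mathrm{KL}(P_\theta^\tau\,\|\,Q^\tau)-\tau\sum_j\gamma_j\theta_j^2. \tag{9}$$

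The subtracted term is at most $2Kd$, because $\gamma_1=0$, $\tau r^2\le2K\ell$, and $\gamma_j\ell\rho_j^2\le1$.

Let $\bar P=\int P_\theta\,\mathrm d\nu$. Let $I_\tau$ be the mutual information between $\theta$ and the observations of the first $\tau$ periods. Then

$$\int\mathrm{KL}(P_\theta^\tau\,\|\,Q^\tau)\,\mathrm d\nu=\mathrm{KL}(\bar P^\tau\,\|\,Q^\tau)+I_\tau .$$

Data processing with the event $E_i$ gives

$$\mathrm{KL}(\bar P^\tau\,\|\,Q^\tau)\ge(1-1/n)(\log n-x)-\log2\ge\ell-x-C .$$

The prior entropy is at least $\sum_j\log(\rho_jr)$. The conditional entropy of $\theta$ is at most $\frac d2\log(C/\tau)$, because $\tilde\theta(\tau)$ has mean squared error at most $C/\tau$. Since $\tau r^2\ge1+\ell$, it follows that

$$2I_\tau\ge\sum_j\log\frac{1+\ell}{1+\gamma_j\ell}-C\ge\sum_jw_j\log\frac{1+\ell}{1+\gamma_j\ell}-C .$$

Averaging (9) over $\nu$, the regret of the first $\tau$ periods is at least

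$$F+S\log(1+\ell)-2x-C. \tag{10}$$

*Step 4: the remaining periods.* For every $j$, we have $10/(\rho_jr)^2\le10(1+\ell)/r^2\le10\tau$. By Fact 3, the regret of the remaining periods, averaged over $\nu$, is at least

$$\sum_{t=\tau}^{T-1}\frac S{t+10\tau}\ge S\log\frac{T}{11\tau}\ge S\log(Tr^2)-S\log(1+\ell)-C. \tag{11}$$

Adding (10) and (11) gives

$$R_\pi(V_i,1/g)\ge S\log(Tr^2)+F-2x-C .$$

Finally, $r^2\ge1/N$ implies $1+T(V_i^2+1/g)\le CTr^2$. By Proposition 1, $R^*(V_i,1/g)\le S\log(Tr^2)+C$. □

We can now state the main result, in the original revenue units.

**Theorem 1.** *For all $g$ and $T$, the price of adaptation is*

$$\mathcal P(g,T)=2w_1\ell-\sum_{j=1}^dw_j\log\Big[1+\Big(1-\frac{w_j}{w_1}\Big)\ell\Big]+\mathcal O(w_1),$$

*where the implied constant depends only on $d$ and $M$. The policy $\pi_1$ attains this value up to $\mathcal O(w_1)$. It also satisfies*

$$R_{\pi_1}(0,1/g)\le R^*(0,1/g)+Cw_1,\qquad \sup_{V,v}R_{\pi_1}(V,v)\le\sum_jw_j\log T+Cw_1 .$$

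*Proof.* We work with $w_1=1$. Average (3) over the offline data. By Jensen's inequality, (1), and Proposition 1,

$$R_{\pi_1}(V,v)\le S\log(1+Tm^2)+F+C\le R^*(V,v)+F+C .$$

Proposition 4 gives $\mathcal P\ge F-C$ when $N\ge C$. For smaller $N$, the same bound holds because $F\le C$ and $\mathcal P\ge0$.

For clean data, $m^2=1/g$, so $N\,\mathbb E\delta^2\le C$. The claim for clean data then follows from (5), (1), and Proposition 1. The last claim is (4). □

For a fixed model and $N\to\infty$, the theorem reads

$$\mathcal P(g,T)=2w_1\log\log N-\Big(\sum_{j:\,w_j<w_1}w_j\Big)\log\log\log N+\mathcal O(1).$$

This expression jumps when some $w_j$ reaches $w_1$. The uniform formula in Theorem 1 shows that the transition takes place when $1-w_j/w_1$ is of order $1/\log\log N$.

The proofs explain both terms. There are about $\log N$ pollution scales to guard against, so pollution of size $r$ is detected only after about $2\ell/r^2$ periods. In the most expensive direction, this wait costs $2w_1\ell$. But pollution that is this expensive must be small in every cheaper direction. In those directions the offline estimate stays useful during the whole wait, which saves $w_j\log\ell$ against the benchmark.

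The last inequality of the theorem shows that, up to an additive constant, $\pi_1$ has no critical pollution level. No pollution pushes its regret above the worst-case regret of the best policy that discards the offline data.

## 5 Discussion

In this paper, we determined the cost of not knowing how polluted the offline data are. For one product, weights fixed in advance lose at least a multiple of $\log N$, while the optimal loss is $\frac{\sigma^2}{2b}\log\log N+\mathcal O(1)$. With several products or contexts, the loss depends on the whole spectrum of the revenue curvature relative to the information. One repeated test attains it.

We have not identified the limit of the bounded remainder, or its dependence on $d$. Iterated logarithms grow slowly, so this remainder can matter at practical sample sizes. Our lower bound is for Gaussian noise. It shows that $\pi_1$ is optimal, up to a constant, over any class of noises that satisfies our moment bound and contains the Gaussian law. A known non-Gaussian law may allow smaller regret.

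As in Wang et al. [2023], the price sensitivity is known, so the choice of price does not affect what is learned. The policy also uses the matrices $J$ and $H$. A natural next case is nonlinear demand with logarithmic regret, where these matrices vary with the parameter and the information varies with the price. Whether the same formula holds there, with local eigenvalues, remains open.
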